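# Completeness in Abstraction Is Undecidable for Kripke Modal Transition Systems and at Every Bounded Hypertransition Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction formalism is complete for a formula if every system that satisfies the formula has a finite abstraction proving it. Generalised Kripke Modal Transition Systems are complete for all satisfiable μ-calculus formulae without least fixpoints. We show that if must hypertransitions have at most $k$ targets, for any fixed $k\ge1$, then it is undecidable for which of these formulae completeness holds. The case $k=1$ is that of ordinary Kripke Modal Transition Systems. The result covers the inductive and the thorough semantics, allows prefix-independent fairness constraints, and applies to every class of concrete structures that contains the pushdown structures. The same construction shows that it is undecidable whether a model with $k+1$ targets per hypertransition has the same concretisations as some finite model with $k$ targets, and that the size of the latter has no computable bound. It is also undecidable whether the common implementations of two modal transition systems are those of a single finite one.

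## 1 Introduction

To model check an infinite-state system, one usually builds a finite abstract model, evaluates the property on it, and refines the model if the answer is inconclusive. This can succeed only if the chosen formalism contains a finite model that proves the property. The properties for which such a model always exists form the *completeness set* of the formalism.

For branching-time properties, the following formalisms are standard.

1. *Kripke Modal Transition Systems* (KMTSs) [15, 16] have may and must transitions, and every must transition is also a may transition.
2. *Mixed Transition Systems* (MixTSs) [9] drop this requirement.
3. *Generalised KMTSs* (GTSs) [17, 19] let a must transition point to a set of states. We call the largest size of such a set the *width* of the model, so KMTSs are the GTSs of width one.

Wei, Gurfinkel and Chechik [23] translated these formalisms into one another, relative to a given set of concrete states and an abstraction relation. Gazda and Willemse [13] showed that GTSs are strictly more expressive than KMTSs when no such context is fixed. They also defined completeness sets, studied that of GTSs, and asked for exact descriptions over finitely branching structures and over structures with finitely many initial states.

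Their work leads to two questions about the most basic of the three formalisms. Which properties can always be proved without hypertransitions? And when can the hypertransitions of a given model be removed? We show that neither question has an algorithmic answer, and that allowing a bounded amount of width does not change this. For every $k\ge1$, using $k+9$ atomic propositions, we prove the following.

- The completeness set of GTSs of width at most $k$ is undecidable, even among formulae without least fixpoints for which width $k+1$ is complete (Theorem 3). This holds for every sound semantics at least as strong as the inductive one, with or without prefix-independent fairness. It holds over every class of structures containing the pushdown structures, and so over all three classes of [13]. For the inductive semantics it also holds for MixTSs.
- For one fixed formula without least fixpoints, it is undecidable whether a pushdown structure that satisfies it has a finite abstraction of width at most $k$ that proves it (Theorem 4).
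- It is $\Sigma^0_1$-complete whether a GTS of width $k+1$ has the same concretisations as a finite GTS of width at most $k$. The size of the latter has no computable bound. The input may also be a MixTS or the conjunction of two KMTSs (Theorem 2).

All of these follow from one construction. It turns a regular transition system into a model whose width can be reduced exactly when the system has a regular inductive invariant.

**Related work.** Dams and Namjoshi showed that may/must abstraction is incomplete, and obtained complete formalisms from focused transition systems and tree automata [10, 11]. With unbounded width, GTSs are complete for the satisfiable formulae without least fixpoints [1, 13]. On that fragment their completeness set is therefore decidable, in contrast with Theorem 3.

Boudol and Larsen [8] represented every recursion-free modal formula by finitely many modal transition systems. With greatest fixpoints, the corresponding result uses hypertransitions [5, 12]. Conjunction of modal transition systems has been studied as *merging* [22], and can be computed when hypertransitions are allowed [4]. Comparing the implementations of two given models is decidable [2]. Our problems differ in that one of the models is unknown. We know of no published result on their decidability.

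The idea of checking a computation with two observers who see different inputs comes from Pnueli and Rosner [18]. Here an abstract model may contain any finite number of observers, and a single successful one suffices. This resembles population control [6], and it calls for the counting argument of Section 3.4. Our source problem comes from regular model checking [7]. See [3] for related undecidability results about regular witnesses.

**Outline.** Section 2 fixes the definitions. Section 3 gives the construction and relates abstractions to invariants. Sections 4 and 5 derive the results on expressiveness and completeness, and Section 6 lists some remaining questions.

## 2 Preliminaries

We mostly follow the notation of [13]. Let $\mathsf{AP}$ be a finite set of atomic propositions, and let $\mathsf{Lit}$ be the set of literals over it.

**Definition 1.** A *Kripke structure* $\langle S,S^0,R,L\rangle$ has states $S$, initial states $S^0$, a transition relation $R$ that need not be total, and a labelling $L:S\to2^{\mathsf{Lit}}$. Each label contains exactly one of $p,\neg p$ for every $p\in\mathsf{AP}$. The class of Kripke structures is $\mathbf{KS}$.

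A *process* is a Kripke structure with a distinguished state, its root, and we denote it by that state. We write $v\to v'$ for transitions and put $\mathrm{val}(v)=L(v)\cap\mathsf{AP}$. All classes of processes below are closed under bisimilarity.

For $V\subseteq\mathsf{AP}$ and a set $X$ of processes, $\langle V;X\rangle$ is the process whose fresh root has valuation $V$ and the members of $X$ as successors. We write $v+x$ for $\langle\mathrm{val}(v);\{v':v\to v'\}\cup\{x\}\rangle$.

A *pushdown structure* is the configuration graph of a pushdown system, with one initial configuration and with valuations determined by the control state and the top of the stack. It is finitely branching.

**Definition 2.** A *mixed GTS* $\langle S,S^0,R^+,R^-,L\rangle$ has may transitions $R^-\subseteq S\times S$, must transitions $R^+\subseteq S\times(2^S\setminus\{\emptyset\})$, and labels $L(s)\subseteq\mathsf{Lit}$ without complementary literals. It is a *GTS* if $s\,R^+A$ and $s'\in A$ imply $s\,R^-s'$. It has *width at most $k$* if $s\,R^+A$ implies $|A|\le k$.

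Abstract models are always finite. We write $\mathbf{GTS}_k$ for the class of GTSs of width at most $k$. KMTSs are the members of $\mathbf{GTS}_1$, and MixTSs are the mixed GTSs of width at most one. A Kripke structure is viewed as a possibly infinite KMTS whose may and must transitions coincide.

**Definition 3.** A relation $H$ between the states of two mixed GTSs is a *mixed simulation* if $s_1\,H\,s_2$ implies the following:

- $L(s_2)\subseteq L(s_1)$;
- every may successor of $s_1$ is related to a may successor of $s_2$;
- for every $s_2\,R^+A_2$ there is $s_1\,R^+A_1$ such that every member of $A_1$ is related to a member of $A_2$.

We write $s_1\le s_2$ if some mixed simulation relates the two states. This relation is a preorder. The class of *concretisations* of $s$ is the class $[\![s]\!]$ of processes $v\le s$. For a set $A$ of states we put $[\![A]\!]=\bigcup_{s\in A}[\![s]\!]$.

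Our negative results also cover fairness, which we define in the style of fair simulation [14].

**Definition 4.** A *fair GTS* is a GTS together with a prefix-independent set $\Omega\subseteq S^\omega$. Here $v\in[\![s]\!]$ means that Verifier wins the following game from $(v,s)$.

At $(v,s)$, Verifier loses unless $L(s)\subseteq L(v)$. Refuter then has two options. He may choose $v\to v'$, and Verifier answers with a may successor $s'$ of $s$. Or he may choose $s\,R^+A$, and Verifier answers with $v\to v'$ and $s'\in A$. The game continues at $(v',s')$. A player who cannot move loses. Verifier wins an infinite game if its sequence of abstract states lies in $\Omega$.

Büchi, Streett and parity conditions are prefix-independent. An ordinary GTS is the case $\Omega=S^\omega$.

**Lemma 1.** In a mixed or fair GTS, $v\in[\![s]\!]$ holds if and only if $L(s)\subseteq L(v)$, every successor of $v$ is a concretisation of a may successor of $s$, and $v$ has a successor in $[\![A]\!]$ for every $s\,R^+A$.

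*Proof.* For mixed GTSs this is the fixpoint property of $\le$. For fair GTSs, unfold one round of the game and use prefix-independence. ∎

We use Lemma 1 throughout without mention.

**Lemma 2.** Let $s$ be a state of a fair GTS.

1. If $v\in[\![s]\!]$, $s\,R^-s'$ and $x\in[\![s']\!]$, then $v+x\in[\![s]\!]$.
2. Let $V$ be a valuation satisfying $L(s)$. If every process in $[\![s]\!]$ with valuation $V$ has a successor in a class $X$, then $[\![A]\!]\subseteq X$ for some $s\,R^+A$.

*Proof.* Part 1 is immediate. If the conclusion of part 2 fails, choose $x_A\in[\![A]\!]\setminus X$ for every $s\,R^+A$. Must targets are may successors, so $\langle V;\{x_A:s\,R^+A\}\rangle$ lies in $[\![s]\!]$. It has no successor in $X$, a contradiction. ∎

We use the μ-calculus in positive form, and write $\mathcal L_\mu^\nu$ for its fragment without least fixpoints. Satisfiability in the μ-calculus is decidable, and every satisfiable formula has a finite model [21].

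In the *standard inductive semantics* $\models^{SIS}$, a literal is true at $s$ if it belongs to $L(s)$. The formula $\Box\varphi$ is true if $\varphi$ is true at all may successors, and $\Diamond\varphi$ is true if $\varphi$ is true throughout some $A$ with $s\,R^+A$. The other connectives and the fixpoints have their usual meaning. In the *thorough semantics*, $s\models^t\varphi$ means that every process in $[\![s]\!]$ satisfies $\varphi$. On GTSs, inductive truth implies thorough truth [20].

The following characteristic formulae are standard; see [5, 12].

**Lemma 3.** For every state $g$ of a mixed GTS one can compute $\chi_g\in\mathcal L_\mu^\nu$ such that $s\models^{SIS}\chi_g$ if and only if $s\le g$. Here $s$ may be a state of any mixed GTS or Kripke structure.

*Proof.* Take one equation for each state $g$:
$$X_g=\bigwedge L(g)\ \wedge\ \Box\bigvee_{g\,R^-g'}X_{g'}\ \wedge\bigwedge_{g\,R^+A}\Diamond\bigvee_{g'\in A}X_{g'}.$$
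A family $(U_g)_g$ is a post-fixpoint under the inductive semantics exactly when $\{(s,g):s\in U_g\}$ is a mixed simulation. Bekić's rule expresses each component of the greatest solution by nested greatest fixpoints. ∎

In particular, equality of concretisation classes is decidable for mixed GTSs.

## 3 Abstractions and Regular Invariants

We fix $k\ge1$ for the rest of the paper.

### 3.1 Regular systems and plays

**Definition 5.** A *regular system* $\mathcal R=(I,\leadsto,F)$ consists of regular sets $I,F\subseteq\{0,1\}^*$ and a length-preserving relation $\leadsto$ on $\{0,1\}^*$, recognised by a finite automaton that reads pairs of letters. An *invariant* is a set $J\subseteq\{0,1\}^*$ that contains $I$, is closed under $\leadsto$, and is disjoint from $F$.

The next lemma is a routine fact of computability theory.

**Lemma 4.** It is $\Sigma^0_1$-complete whether a regular system has a regular invariant.

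*Proof.* One can enumerate regular languages and test each one, so the problem is in $\Sigma^0_1$.

Given a deterministic Turing machine, encode its configurations on finite tapes by binary blocks of a fixed length. Let $I$ contain the initial configurations on blank tapes of all lengths. Let $\leadsto$ perform one step within the given tape, and let $F$ contain the accepting configurations. If the machine accepts, there is no invariant. If it halts and rejects, the reachable words form a finite set together with finitely many languages $wb^*$, where $b$ encodes a blank cell. They are then a regular invariant.

Let $E$ be recursively enumerable. By the recursion theorem, we can compute from $x$ a machine that runs two searches in parallel. It rejects on finding that $x\in E$, and it accepts on finding a regular invariant of its own system. By the previous paragraph, it never accepts. If $x\in E$, it therefore rejects, and a regular invariant exists. If $x\notin E$, none exists, since otherwise the machine would accept. ∎

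Fix a regular system $\mathcal R$ and put $\Sigma=\{0,1,\#\}$.

**Definition 6.** A *move* is a tuple $m=(a^1,a^2,W,c)$ with $a^1,a^2\in\Sigma$, $W\subseteq\{1,2\}$ and $c\in\{1,\dots,k\}$. It *shows* $a^i$ to side $i$, *rewards* the sides in $W$, and has *colour* $c$.

Let $u^1,u^2\in\{0,1\}^n$. A *round of type* $(u^1,u^2,W)$ is a sequence of $n+1$ moves that shows $u^i\#$ to side $i$. Its last move rewards the sides in $W$, and its other moves reward nobody. Its colours are arbitrary. We distinguish three kinds of round:

- *opening rounds*, of any type $(u^1,u^2,\emptyset)$;
- *middle rounds*, of type $(u,u,\emptyset)$ with $u\in I$, or of type $(u,u',\{1\})$ or $(u',u,\{2\})$ with $u\leadsto u'$;
- *closing rounds*, of type $(u,u,\{1,2\})$ with $u\in F$.

A *play* consists of one opening round, any number of middle rounds, and one closing round.

The plays form a regular language. Fix a deterministic automaton $\mathcal D$ for it, with initial state $q_0$ and transition function $\delta$. The state $q_0$ is not accepting.

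The intended reading is as follows. An observer sees the letters of one side, and must bet at a move that rewards this side. At every move it can keep $k$ options open. Continuing under all $k$ colours uses every option, so a bet has a cost. We shall see that finitely many finite-state observers can handle all plays only by following a regular invariant.

### 3.2 The model $G$ and the structure $K$

From now on, $\mathsf{AP}$ consists of the following $k+9$ propositions: the six members of $P=\{p_{i,a}:i\in\{1,2\},a\in\Sigma\}$, the *colours* $e_0,\dots,e_k$, and two propositions $\mathit{door}$ and $r$. The colour $e_0$ stands for a bet. We put $P_{i,a}=\{p_{i,a}\}$ for $a\in\Sigma$, and $P_{i,\varepsilon}=\emptyset$.

For a move $m=(a^1,a^2,W,c)$, define
$$\lambda(m)=\{p_{1,a^1},\,p_{2,a^2},\,e_c\},$$
$$D(m)=\{(j,p_{i,a})\in\{0,\dots,k\}\times P\ :\ a\ne a^i,\text{ or } j=0\text{ and }i\in W\}.$$
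For a process $v$, let $\mathrm{gaps}(v)$ be the set of pairs $(j,p)\in\{0,\dots,k\}\times P$ such that some successor of $v$ satisfies $\mathit{door}\wedge e_j\wedge\neg p$.

**Definition 7.** A path $v_0\to\dots\to v_n$ *carries* the moves $m_1\dots m_n$ if, for $1\le t\le n$,
$$\lambda(m_t)\subseteq\mathrm{val}(v_t)\qquad\text{and}\qquad D(m_t)\cap\mathrm{gaps}(v_{t-1})=\emptyset.$$
A process carries a sequence of moves if some path from its root does.

We now define a GTS $G$ of width $k+1$. In the table, $i\in\{1,2\}$, $a\in\Sigma\cup\{\varepsilon\}$, $b\in\Sigma$, $0\le j,j'\le k$ and $p\in P$. Further, $Q$ ranges over sets of non-accepting states of $\mathcal D$, $V$ over valuations that contain a colour, and $X$ over subsets of $\{0,\dots,k\}\times P$. We use the abbreviation
$$\mathrm{step}(Q,X,V')=\{\delta(q,m):q\in Q,\ \lambda(m)\subseteq V',\ D(m)\cap X=\emptyset\}.$$
Every must target is also a may successor.

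| State | Label | Must transitions | Further may successors |
|---|---|---|---|
| $\mathsf{any}$ | $\emptyset$ | none | $\mathsf{any}$ |
| $\mathsf{obs}_{i,a}$ | $P_{i,a}$ | $\{\mathsf{obs}_{i,b}\}$ for each $b$ | $\mathsf{any}$ |
| $\mathsf{top}$ | $P\cup\{\mathit{door},e_0,\dots,e_k\}$ | $\{\mathsf{top}\}$ | all $\mathsf y_{j'}$ |
| $\mathsf d_j$ | $\{\mathit{door},e_j\}$ | $\{\mathsf{top}\}$ | all $\mathsf y_{j'}$ |
| $\mathsf y_j$ | $\{e_j\}$ | $\{\mathsf d_{j'}\}$ for each $j'$ | all $\mathsf y_{j'}$ |
| $\mathsf h_{i,a,j}$ | $P_{i,a}\cup\{e_j\}$ | $\{\mathsf d_{j'}\}$ for each $j'$, and $\{\mathsf h_{i,b,0},\dots,\mathsf h_{i,b,k}\}$ for each $b$ | all $\mathsf y_{j'}$ |
| $\mathsf{gap}_{j,p}$ | $\{\mathit{door},e_j,\neg p\}$ | none | all $\mathsf n_{\emptyset,V,X}$ |
| $\mathsf n_{Q,V,X}$ | all literals true under $V$ | $\{\mathsf{gap}_{j,p}\}$ for each $(j,p)\in X$ | all $\mathsf n_{Q',V',X'}$ with $Q'=\mathrm{step}(Q,X,V')$ |
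| $\mathsf f_{i,V,X}$ | $\{\neg r\}$ | $\{\mathsf{obs}_{i,\varepsilon}\}$ and $\{\mathsf n_{\{q_0\},V,X}\}$ | $\mathsf{any}$ |
| $\mathsf f'_{i,j}$ | $\{\neg r\}$ | $\{\mathsf h_{i,\varepsilon,j}\}$ | all $\mathsf y_{j'}$ |
| $\mathsf g$ | $\{r\}$ | none | $\mathsf g$, all $\mathsf f_{i,V,X}$, all $\mathsf f'_{i,j}$ |

If $\mathrm{step}(Q,X,V')$ contains an accepting state, the corresponding successors of $\mathsf n_{Q,V,X}$ do not exist. Only the $\mathsf h$-states have must transitions with more than one target.

Let $\mathrm{Col}$ be the class of processes in which every reachable state satisfies some colour. Define
$$O_i=[\![\mathsf{obs}_{i,\varepsilon}]\!],\qquad O=O_1\cup O_2,\qquad Y=\bigcup_j[\![\mathsf y_j]\!],\qquad N=\bigcup_{V,X}[\![\mathsf n_{\{q_0\},V,X}]\!].$$
Let $\Phi$ be the class of concretisations of the $\mathsf f$- and $\mathsf f'$-states.

A process is in $O_i$ exactly when, for every $b\in\Sigma$, it has a successor in $O_i$ that satisfies $p_{i,b}$. In particular, the valuation of a fresh root is irrelevant to membership in $O_i$. A process is in $[\![\mathsf g]\!]$ exactly when its root satisfies $r$ and, on every path, the first state violating $r$, if there is one, lies in $\Phi$.

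**Lemma 5.**

1. We have $\mathsf{top}\le\mathsf d_j\le\mathsf y_j$ and $\mathsf{top}\le\mathsf h_{i,a,j}\le\mathsf y_j$.
2. The class $Y$ is closed under successors, and $Y\cup N\subseteq\mathrm{Col}$.
3. We have $\bigcup_{i,j}[\![\mathsf h_{i,\varepsilon,j}]\!]=O\cap Y$.
4. With modal notation for classes, $\Phi=\neg r\wedge\Diamond O\wedge(\Diamond N\vee\Box Y)$.

*Proof.* (1) Extend the identity by relating $\mathsf{top}$ to all $\mathsf d$-, $\mathsf y$- and $\mathsf h$-states, and relating $\mathsf d_j$ and $\mathsf h_{i,a,j}$ to $\mathsf y_j$. The label condition holds. In the new pairs, every may successor on the left is related to a $\mathsf y$-state, and these are may successors on the right. When the left state is $\mathsf{top}$ or $\mathsf d_j$, its must transition to $\{\mathsf{top}\}$ matches every must transition on the right. Finally, $\mathsf h_{i,a,j}$ has all the must transitions of $\mathsf y_j$.

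(2) Closure follows from $\mathsf d_j\le\mathsf y_j$. Every state reachable from a $\mathsf y$- or $\mathsf n$-state has a colour in its label, which gives the inclusion.

(3) Relating $\mathsf h_{i,a,j}$ to $\mathsf{obs}_{i,a}$, and every state to $\mathsf{any}$, gives a mixed simulation. With (1), this proves the inclusion from left to right. Conversely, extend $\le$ by the pairs $(v,\mathsf h_{i,a,j})$ with $v\in[\![\mathsf{obs}_{i,a}]\!]\cap Y$ and $e_j\in\mathrm{val}(v)$. By (2), this is a mixed simulation.

(4) The $\mathsf f$-states describe $\neg r\wedge\Diamond O\wedge\Diamond N$. By (3), the $\mathsf f'$-states describe $\neg r\wedge\Diamond(O\cap Y)\wedge\Box Y$. ∎

The purpose of $N$ is to absorb the processes that do not encode a play.

**Lemma 6.** If $v\in\mathrm{Col}$ carries no play, then $v\in N$.

*Proof.* For a path from $v$ to $v'$, let $Q$ be the set of states that $\mathcal D$ reaches on the sequences carried by this path. The set $Q$ contains no accepting state, and it is $\{q_0\}$ for the empty path. Relate $v'$ to $\mathsf n_{Q,\mathrm{val}(v'),\mathrm{gaps}(v')}$. Also relate every $v'$ reachable from $v$ to $\mathsf n_{\emptyset,\mathrm{val}(v'),\mathrm{gaps}(v')}$, and to each $\mathsf{gap}_{j,p}$ whose label it satisfies.

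Extending a path by $v'\to v''$ changes $Q$ into $\mathrm{step}(Q,\mathrm{gaps}(v'),\mathrm{val}(v''))$, so the may condition holds. The must condition holds by the definition of $\mathrm{gaps}$. ∎

Next we define the concrete structure.

**Definition 8.** Let $\pi=m_1\dots m_n$ be a play. The process $K_\pi$ has a *spine* $v_0\to\dots\to v_n$ with root $v_0$. It also has *doors* $o_{t,j}$, for $0\le t\le n$ and $0\le j\le k$, and a state $\top$, with transitions $v_t\to o_{t,j}\to\top\to\top$. The valuations are
$$\mathrm{val}(v_0)=\{e_1\},\qquad\mathrm{val}(v_t)=\lambda(m_t)\ \ (t\ge1),\qquad\mathrm{val}(\top)=L(\mathsf{top}),$$
$$\mathrm{val}(o_{t,j})=\{\mathit{door},e_j\}\cup\{p:(j,p)\in D(m_{t+1})\},$$
where $D(m_{n+1})=\emptyset$. We put $w_\pi=\langle\emptyset;\{K_\pi\}\rangle$.

**Lemma 7.** The process $K_\pi$ carries $\pi$, lies in $O\cap Y$, and does not lie in $N$.

*Proof.* The only successor of $v_t$ that satisfies $\mathit{door}\wedge e_j$ is $o_{t,j}$. Hence the spine carries $\pi$.

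We have $\top\in[\![\mathsf{top}]\!]$, and so $o_{t,j}\in[\![\mathsf d_j]\!]$. Downward induction gives $v_t\in Y$ for all $t$.

The state $\top$ and all doors lie in $O_1$. The last move rewards both sides, so $o_{n-1,0}$ satisfies all of $P$, and $v_{n-1}\in O_1$. For smaller $t$, each $p_{1,b}$ holds at $v_{t+1}$ or at $o_{t,0}$. Downward induction gives $v_0\in O_1$.

Suppose that $v_0\in N$. We show that every $v_t$ is a concretisation of some $\mathsf n_{Q,V,X}$ with $\delta(q_0,m_1\dots m_t)\in Q$. This is true for $t=0$. Suppose it is true for some $t<n$. The must transitions give $X\subseteq\mathrm{gaps}(v_t)$, so $X$ is disjoint from $D(m_{t+1})$. Since $v_{t+1}$ violates $\mathit{door}$, it is a concretisation of a may successor of the form $\mathsf n_{Q',V',X'}$. Then $V'=\lambda(m_{t+1})$, so $Q'$ contains $\delta(q_0,m_1\dots m_{t+1})$. For $t=n$ we obtain a set $Q$ with an accepting state, which is impossible. ∎

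Let $K$ be the following pushdown structure. In a first phase, with valuation $\{r\}$, it pushes arbitrary moves while its control runs a deterministic automaton for the reversed plays. Whenever the stack, read from the top, is a play $\pi$, it may pass to a configuration bisimilar to $w_\pi$. From there it generates the spine of $K_\pi$ by popping the moves. The control remembers the last move popped, and the top of the stack determines the valuations of the doors.

We identify $K$ with its initial configuration. By Lemmas 5 and 7, every $w_\pi$ lies in $\Phi$. Hence $K\in[\![\mathsf g]\!]$. Both $G$ and the pushdown system are computable from $\mathcal R$.

### 3.3 From invariants to abstractions

Suppose that $J$ is a regular invariant. Take a complete deterministic automaton over $\Sigma$, with initial state $\iota$ and transition function $\eta$, for the language
$$B=\Sigma^*\,\#\,(\{0,1\}^*\setminus J)\,\#.$$

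**Lemma 8.** For every play there is a side $i$ such that some prefix of the word shown to side $i$ lies in $B$, and the shortest such prefix ends at a move that rewards side $i$.

*Proof.* Consider the first round after the opening round that shows $u\#$ with $u\notin J$ to some side. It exists because the closing round does so. No prefix that ends earlier than this round lies in $B$, on either side.

This round is not of type $(u,u,\emptyset)$ with $u\in I$. If it is the closing round, either side works. Otherwise it arises from a step $u\leadsto u'$ and rewards the side that is shown $u\#$. One of $u,u'$ is outside $J$. Since $J$ is closed under $\leadsto$, we have $u\notin J$, so that side works. ∎

We define $M_J\in\mathbf{GTS}_k$ from $G$ as follows. Replace each $\mathsf h_{i,a,j}$ by copies $\mathsf h^q_{i,a,j}$, one for every state $q$ of the automaton for $B$. Each copy keeps the label and the transitions to the $\mathsf d$- and $\mathsf y$-states. For $b\in\Sigma$ and $q'=\eta(q,b)$, its remaining must transition, with the accompanying may transitions, leads to
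$$\{\mathsf h^{q'}_{i,b,0}\}\ \text{ if $q'$ is accepting},\qquad\{\mathsf h^{q'}_{i,b,1},\dots,\mathsf h^{q'}_{i,b,k}\}\ \text{ otherwise}.$$
Redirect the transitions from $\mathsf f'_{i,j}$ to $\mathsf h_{i,\varepsilon,j}$ so that they lead to $\mathsf h^\iota_{i,\varepsilon,j}$. We write $\bar{\mathsf f}'_{i,j}$ and $\bar{\mathsf g}$ for the resulting versions of $\mathsf f'_{i,j}$ and $\mathsf g$. The other states keep their concretisations.

Forgetting bars and superscripts $q$ is a mixed simulation from $M_J$ to $G$, so $\bar{\mathsf g}\le\mathsf g$. The argument of Lemma 5(1) also gives $\mathsf{top}\le\mathsf h^q_{i,a,j}$.

**Lemma 9.** If $v\in Y$ carries a play, then $v\in[\![\mathsf h^\iota_{i,\varepsilon,j}]\!]$ for some $i$ and $j$.

*Proof.* Let $v=v_0\to\dots\to v_n$ carry the play $m_1\dots m_n$. Choose $i$ by Lemma 8, and let $T$ be the length of the shortest prefix in $B$. Let $a_t$ be the letter that $m_t$ shows to side $i$, let $c_t$ be the colour of $m_t$, and let $\iota_t=\eta(\iota,a_1\dots a_t)$. Put $s_0=\mathsf h^\iota_{i,\varepsilon,j}$ for some colour $e_j$ of $v_0$, and put $s_t=\mathsf h^{\iota_t}_{i,a_t,c_t}$ for $1\le t<T$.

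We show $v_t\in[\![s_t]\!]$ by downward induction from $t=T-1$. The label condition holds because the path carries the play. Since $v_t\in Y$, the may condition holds, and the must transitions to the $\mathsf d$-states are matched. It remains to match the must transition $s_t\,R^+A$ that belongs to a letter $b$.

If $b=a_{t+1}$ and $t+1<T$, then $s_{t+1}\in A$, and the induction hypothesis applies.

Otherwise choose any $\mathsf h^{q'}_{i,b,j'}\in A$. Either $b\ne a_{t+1}$, or $j'=0$ and $m_{t+1}$ rewards side $i$. In both cases $(j',p_{i,b})\in D(m_{t+1})$. As $v_t\in Y$, it has a successor $o\in[\![\mathsf d_{j'}]\!]$. This successor satisfies $p_{i,b}$, because $(j',p_{i,b})\notin\mathrm{gaps}(v_t)$. All successors of $o$ lie in $Y$. One of them lies in $[\![\mathsf{top}]\!]$, and so matches every must transition of $\mathsf h^{q'}_{i,b,j'}$. Hence $o\in[\![\mathsf h^{q'}_{i,b,j'}]\!]$. ∎

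**Proposition 1.** If $J$ is a regular invariant, then $\bar{\mathsf g}\le\mathsf g$ and $[\![\bar{\mathsf g}]\!]=[\![\mathsf g]\!]$.

*Proof.* We have already seen that $\bar{\mathsf g}\le\mathsf g$. It remains to show that every $v\in\Phi$ is a concretisation of an $\mathsf f$- or $\bar{\mathsf f}'$-state.

By Lemma 5(4), $v$ has a successor $x\in O$. If $v$ also has a successor in $N$, an $\mathsf f$-state works. Otherwise all its successors lie in $Y\setminus N$. Then $x$ carries a play by Lemma 6, and Lemma 9 gives $v\in[\![\bar{\mathsf f}'_{i,j}]\!]$ for some $i,j$. ∎

### 3.4 From abstractions to invariants

For the converse we must handle abstract models of unknown size and shape. We first show that such a model contains observers, and then extract an invariant from them.

**Definition 9.** An *observer family* in a fair or mixed GTS is a set $Z$ of pairs $(s,\sigma)$, where $s$ is a state and $\emptyset\ne\sigma\subseteq\{1,2\}$. It comes with a must transition $s\,R^+A(z,\vec a)$ for every $z=(s,\sigma)\in Z$ and $\vec a=(a^1,a^2)\in\Sigma^2$. We require the following.

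1. The set $A(z,\vec a)$ depends only on $z$ and on the letters $a^i$ with $i\in\sigma$.
2. If $s'\in A(z,\vec a)$ and $[\![s']\!]\ne\emptyset$, then $L(s')$ contains a colour and $(s',\sigma')\in Z$, where $\sigma'=\{i\in\sigma:p_{i,a^i}\in L(s')\}$.

The family is *covering* if for every play $\pi$ there is $(s,\sigma)\in Z$ with $K_\pi\in[\![s]\!]$.

**Lemma 10.** A fair GTS that has a state $s_0$ with $K\in[\![s_0]\!]\subseteq[\![\mathsf g]\!]$ has a covering observer family.

*Proof.* Let $Z$ consist of the pairs $(s,\sigma)$ with
$$\emptyset\ne[\![s]\!]\subseteq\mathrm{Col}\cap\bigcup_{i\in\sigma}O_i.$$

*$Z$ is an observer family.* Let $z=(s,\sigma)\in Z$ and $\vec a\in\Sigma^2$. Every process in $[\![s]\!]$ has a successor in $U=\bigcup_{i\in\sigma}[\![\mathsf{obs}_{i,a^i}]\!]$. By Lemma 2(2), we can choose $A(z,\vec a)$ with $[\![A(z,\vec a)]\!]\subseteq U$. We make this choice depend only on $z$ and $(a^i)_{i\in\sigma}$.

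Let $s'\in A(z,\vec a)$ and $x\in[\![s']\!]$. Take any $v\in[\![s]\!]$. Then $v+x\in[\![s]\!]\subseteq\mathrm{Col}$, so $x\in\mathrm{Col}$. Thus $[\![s']\!]\subseteq\mathrm{Col}\cap U$.

Now consider $x^\circ=\langle L(s')\cap\mathsf{AP};\{x':x\to x'\}\rangle$, which also lies in $[\![s']\!]$. Since $x^\circ\in\mathrm{Col}$, the label of $s'$ contains a colour. Since $x^\circ\in U$, there is $i\in\sigma$ with $p_{i,a^i}\in L(s')$ and $x^\circ\in O_i$. Then $i\in\sigma'$ and $x\in O_i$. As $x$ was arbitrary, $(s',\sigma')\in Z$.

*$Z$ is covering.* Fix a play $\pi$ and a path $K=x_0\to\dots\to x_l\to w_\pi$ on which all $x_t$ satisfy $r$. There is a may path $s_0,\dots,s_l,s$ with $x_t\in[\![s_t]\!]$ and $w_\pi\in[\![s]\!]$.

We claim that every $x\in[\![s]\!]$ with valuation $\emptyset$ lies in $\Phi$. Put $x'_{l+1}=x$, and $x'_t=x_t+x'_{t+1}$ for $t=l,\dots,0$. Lemma 2(1) gives $x'_0\in[\![s_0]\!]\subseteq[\![\mathsf g]\!]$. The first state violating $r$ on the path $x'_0\to\dots\to x'_{l+1}$ is $x$, which proves the claim.

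By the claim, Lemma 5(4) and Lemma 2(2), there is $s\,R^+A$ with $[\![A]\!]\subseteq O$. The only successor of $w_\pi$ is $K_\pi$, so $K_\pi\in[\![s']\!]$ for some $s'\in A$. For any $x\in[\![s']\!]$, the process $w_\pi+x$ lies in $[\![s]\!]$, and hence in $\Phi$. Since $K_\pi\notin N$, Lemma 5(4) forces $x\in N\cup Y\subseteq\mathrm{Col}$. Therefore $(s',\{1,2\})\in Z$. ∎

**Lemma 11.** A mixed GTS that has a state $s_0$ with $K\le s_0\le\mathsf g$ has a covering observer family.

*Proof.* Let $Z$ consist of the pairs $(s,\{i\})$ such that $s\le\mathsf h_{i,a,j}$ for some $a,j$. Matching the hypertransitions of the $\mathsf h$-states shows that $Z$ is an observer family.

Given a play $\pi$, follow the path from $K$ to $w_\pi$ through both simulations. This gives $w_\pi\le s\le\mathsf f$, where $\mathsf f$ is an $\mathsf f$- or $\mathsf f'$-state. Since $K_\pi\notin N$, it is some $\mathsf f'_{i,j}$. So there is $s\,R^+A$ with $s'\le\mathsf h_{i,\varepsilon,j}$ for all $s'\in A$, and $K_\pi$ is a concretisation of one of these states. ∎

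The next proposition is the only place where the bound on the width is used.

**Proposition 2.** If a fair or mixed GTS of width at most $k$ has a covering observer family $Z$, then $\mathcal R$ has a regular invariant.

*Proof.* We call the pairs $(s',\sigma')$ of Definition 9(2) the *offers* of $z$ on $\vec a$. There are at most $k$ of them. The *colour* of an offer is the least $j$ with $e_j\in L(s')$. We say that $z$ *bets* on $\vec a$ if it has an offer of colour $0$ on $\vec a$.

An observer $(s,\sigma)$ is *two-sided* if $\sigma=\{1,2\}$, and *one-sided* otherwise. A two-sided observer is *rigid* if all its offers on $(0,0)$ are two-sided.

The *offspring* of $z$ under a move $(a^1,a^2,W,c)$ are its offers of colour $c$ on $(a^1,a^2)$. There is one exception: a rigid observer has no offspring under the moves $(0,1,\emptyset,c)$.

The *population* after a sequence of moves is a finite multiset of observers. Initially it is $Z$, and each move replaces every member by its offspring. A member $(s,\sigma)$ of the current population *wins* at the move $(a^1,a^2,W,c)$ if it bets on $(a^1,a^2)$ and $\sigma\cap W\ne\emptyset$.

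*Step 1: in every play, somebody wins.* Suppose that nobody wins in $\pi=m_1\dots m_n$. We show that the population after $t$ moves contains some $z=(s,\sigma)$ with $v_t\in[\![s]\!]$, where $v_t$ is the spine state of $K_\pi$. For $t=0$ this holds because $Z$ is covering.

Suppose it holds for $t<n$, and let $m_{t+1}=(a^1,a^2,W,c)$. The exception does not apply to $z$ and this move. Indeed, if $z$ is rigid, then matching $A(z,(0,0))$ requires a successor of $v_t$ that satisfies $p_{1,0}\wedge p_{2,0}$. If $m_{t+1}=(0,1,\emptyset,c)$, there is none: $v_{t+1}$ violates $p_{2,0}$, and the doors violate $p_{1,0}$.

Some successor $x$ of $v_t$ lies in $[\![s']\!]$ for an offer $(s',\sigma')$ of $z$ on $(a^1,a^2)$. Pick $i\in\sigma'$, so that $x$ satisfies $p_{i,a^i}$. If $x$ is a door, then the definition of $D$ gives $x=o_{t,0}$ and $i\in W$. The offer then has colour $0$ and $z$ wins, contrary to our assumption. Hence $x=v_{t+1}$. The offer then has colour $c$ and belongs to the next population.

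For $t=n$, matching any $A(z,\vec a)$ requires a successor of $v_n$ that satisfies a proposition in $P$. There is none, a contradiction.

*Step 2: some opening round removes all two-sided observers.* Consider the $2k$ moves $(0,b,\emptyset,c)$ with $b\in\{0,1\}$. Summed over these moves, a two-sided observer has at most $2k-1$ two-sided offspring. If it is rigid, it has at most $k$ for $b=0$ and none for $b=1$. Otherwise it has at most $k-1$ for $b=0$ and at most $k$ for $b=1$.

One-sided observers have only one-sided offspring. So, as long as two-sided members remain, one of the $2k$ moves strictly decreases their number. Choose such moves until none remain, and append $(\#,\#,\emptyset,1)$. The result is an opening round $\rho_0$. Nobody wins during it, and every later population is one-sided.

*Step 3: a smallest population.* Call a sequence *quiet* if it consists of $\rho_0$ followed by middle rounds, and nobody wins during it. Choose a quiet sequence $\rho$ whose final population $\mathcal P$ has the least possible size.

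For $i\in\{1,2\}$, let $J_i$ be the set of words $u\in\{0,1\}^*$ with the following property. Starting from $\mathcal P$, no observer with $\sigma=\{i\}$ bets while side $i$ is shown $u\#$, whatever the colours of the moves. By Definition 9(1), this does not depend on what the other side is shown.

Each $J_i$ is regular. A nondeterministic automaton for its complement guesses a member of $\mathcal P$ with $\sigma=\{i\}$, follows offers of nonzero colour, and checks that a bet occurs on a letter of $u\#$.

We prove the following property.

$(*)$ *If $(u^1,u^2,W)$ is the type of a middle round, and $u^i\in J_i$ for all $i\in W$, then $u^1\in J_1$ and $u^2\in J_2$.*

Let $l=|u^1|+1$. There are $k^l$ rounds of this type, one for each choice of colours. By the hypothesis, appending any of them to $\rho$ gives a quiet sequence. Each therefore leaves a population of size at least $|\mathcal P|$.

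Let $S_t$ be the size of the population after the first $t$ moves of the round, summed over the $k^t$ choices of their colours. Then $S_0=|\mathcal P|$ and $S_l\ge k^l|\mathcal P|$. On the other hand, an observer has at most $k$ offers of nonzero colour, and at most $k-1$ if it bets. Thus
$$S_{t+1}\le k\,S_t,$$
and the inequality is strict if somebody bets at move $t+1$ under some choice of the earlier colours. Since $S_l\ge k^lS_0$, none of these inequalities is strict. So nobody bets, which proves $(*)$.

*Step 4: $J=J_1\cap J_2$ is an invariant.* For $u\in I$, apply $(*)$ to $(u,u,\emptyset)$ to obtain $u\in J$.

Let $u\in J$ and $u\leadsto u'$. Applying $(*)$ to $(u,u',\{1\})$ gives $u'\in J_2$. Applying it to $(u',u,\{2\})$ gives $u'\in J_1$.

Finally, suppose that $u\in J\cap F$. Then $\rho$ followed by a round of type $(u,u,\{1,2\})$ is a play in which nobody wins. This contradicts Step 1. ∎

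We can now state the main technical result.

**Theorem 1.** Let $k\ge1$. From a regular system $\mathcal R$ one can compute a GTS $G\in\mathbf{GTS}_{k+1}$ over $k+9$ propositions, a state $\mathsf g$ of $G$, and a pushdown structure $K\in[\![\mathsf g]\!]$, such that the following are equivalent.

1. $\mathcal R$ has a regular invariant.
2. Some model in $\mathbf{GTS}_k$ has a state $s$ with $s\le\mathsf g$ and $[\![s]\!]=[\![\mathsf g]\!]$.
3. Some fair GTS of width at most $k$ has a state $s$ with $K\in[\![s]\!]\subseteq[\![\mathsf g]\!]$.
4. Some mixed GTS of width at most $k$ has a state $s$ with $K\le s\le\mathsf g$.

*Proof.* Proposition 1 shows that 1 implies 2. Since $K\in[\![\mathsf g]\!]$, statement 2 implies both 3 and 4. Each of these gives a covering observer family, by Lemma 10 or Lemma 11. Proposition 2 then gives 1. ∎

## 4 On the Expressiveness of Bounded Hypertransitions

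We call a class of processes *$k$-definable* if it equals $[\![s]\!]$ for a state $s$ of a model in $\mathbf{GTS}_k$. Gazda and Willemse [13] gave a GTS whose concretisations are not $1$-definable. We show that such a separation occurs at every width, and that the separating models cannot be recognised.

**Theorem 2.** For every $k\ge1$, over $k+9$ propositions, $k$-definability is $\Sigma^0_1$-complete for each of the following kinds of input:

1. the concretisations of a state of a GTS of width $k+1$;
2. the concretisations of a state of a MixTS;
3. the common concretisations of two states of KMTSs.

In each case, no computable function of the input size bounds the number of states of a smallest defining model, when one exists.

*Proof.* For membership in $\Sigma^0_1$, enumerate the models in $\mathbf{GTS}_k$ and compare characteristic formulae. Hardness in case 1 follows from Theorem 1 and Lemma 4.

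For case 2, delete the $\mathsf h$-states of $G$. Give $\mathsf f'_{i,j}$ a must transition to $\{\mathsf{obs}_{i,\varepsilon}\}$ instead, without a matching may transition. The result is a MixTS. Its $\mathsf f'$-states describe $\neg r\wedge\Diamond O\wedge\Box Y$, so $[\![\mathsf g]\!]$ is unchanged by Lemma 5(4).

For case 3, write $\Phi=\Phi_1\cap\Phi_2$, where
$$\Phi_1=\neg r\wedge\Diamond O,\qquad\Phi_2=\neg r\wedge(\Diamond N\vee\Box Y).$$
Each of these is the union of the concretisations of finitely many KMTS states labelled $\neg r$. For a diamond, use one must transition and a may transition to $\mathsf{any}$. For $\Box Y$, use may transitions to the $\mathsf y$-states. Let $\mathsf g_i$ have label $\{r\}$, and may transitions to itself and to the states for $\Phi_i$. Then $[\![\mathsf g]\!]=[\![\mathsf g_1]\!]\cap[\![\mathsf g_2]\!]$.

A computable bound on the number of states would turn the enumeration into a decision procedure. ∎

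The result on conjunction carries over to the action-labelled modal transition systems (MTSs) of Larsen and Thomsen [16].

**Corollary 1.** It is undecidable whether the common implementations of two given finite MTSs are exactly the implementations of some finite MTS.

*Proof.* We use the actions $\mathsf{AP}\cup\{\tau\}$, and identify models with their initial states. An MTS $E$ gives a KMTS $E^\circ$ with the $\tau$-transitions of $E$. A state is labelled $p$ if it has a must $p$-transition, and $\neg p$ if it has no may $p$-transition. A labelled transition system $T$ thus gives a process $T^\circ$, and every process arises in this way.

If $T$ implements $E$, then $T^\circ\in[\![E^\circ]\!]$. Conversely, every process in $[\![E^\circ]\!]$ is bisimilar to $T^\circ$ for an implementation $T$ of $E$. To build $T$, take the pairs $(v,s)$ with $v\le s$. Add a $\tau$-transition from $(v,s)$ to $(v',s')$ whenever $v\to v'$ and $s'$ is a may $\tau$-successor of $s$. For $p\in\mathrm{val}(v)$, add $p$-transitions from $(v,s)$ to the may $p$-successors of $s$, taken in a copy of $E$ in which all may transitions are present.

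In the other direction, a KMTS $M$ gives an MTS $\hat M$. Its $\tau$-transitions are the transitions of $M$. It also has a fresh state with may loops for all actions. A state $s$ has a may $p$-transition to the fresh state if $\neg p\notin L(s)$, and a must $p$-transition if $p\in L(s)$. Then $T$ implements $\hat M$ exactly when $T^\circ\in[\![M]\!]$.

Consequently, if $[\![M]\!]=[\![M_1]\!]\cap[\![M_2]\!]$, then $\hat M$ describes the common implementations of $\hat M_1$ and $\hat M_2$. If some $E$ describes them, then $[\![E^\circ]\!]=[\![M_1]\!]\cap[\![M_2]\!]$. Now apply Theorem 2(3) with $k=1$. ∎

## 5 Completeness

### 5.1 Completeness sets

As in [13], an *abstraction formalism* is a tuple $\mathcal F=\langle\mathcal C,\mathcal M,\preceq,\models^\alpha\rangle$. It consists of a class of Kripke structures, a class of finite models, a refinement relation and an abstract semantics. For us, $v\preceq s$ always means $v\in[\![s]\!]$.

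**Definition 10.** A model $M$ *proves* $\varphi$ for a Kripke structure if every initial state of the structure lies in $[\![s]\!]$ for some state $s$ of $M$ with $s\models^\alpha\varphi$. The *completeness set* $\mathbf{compl}(\mathcal F)$ consists of the satisfiable formulae $\varphi$ with the following property: for every structure in $\mathcal C$ whose initial states satisfy $\varphi$, some model in $\mathcal M$ proves $\varphi$.

Our result needs only the following assumptions on the formalism.

**Definition 11.** A formalism is *$k$-bounded* if $\mathcal C$ contains the pushdown structures, $\mathcal M$ contains $\mathbf{GTS}_k$, and one of the following holds.

- All models in $\mathcal M$ are fair GTSs of width at most $k$. Truth under $\models^\alpha$ implies thorough truth, and on $\mathbf{GTS}_k$ it is implied by inductive truth.
- All models in $\mathcal M$ are mixed GTSs of width at most $k$, and $\models^\alpha$ is $\models^{SIS}$.

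Three classes of structures are considered in [13]: all Kripke structures, those with finitely many initial states, and the finitely branching ones among the latter. Over each of them, KMTSs with either semantics form a $1$-bounded formalism, and so do MixTSs with the inductive semantics. In [13] the thorough semantics quantifies only over concretisations in $\mathcal C$. For GTSs and these three classes this makes no difference, by Lemma 3 and the finite model property.

**Theorem 3.** Let $k\ge1$, and let $\mathcal F$ be a $k$-bounded formalism over $k+9$ propositions. Then $\mathbf{compl}(\mathcal F)$ is $\Sigma^0_1$-hard, and hence undecidable. This remains true on the formulae of $\mathcal L_\mu^\nu$ for which $\mathbf{GTS}_{k+1}$, with the inductive semantics, is complete over $\mathbf{KS}$.

*Proof.* Given $\mathcal R$, take $\mathsf g$ and $K$ from Theorem 1, and let $\varphi=\chi_{\mathsf g}$. The models of $\varphi$ are the processes in $[\![\mathsf g]\!]$, and they include $K$. Since $\mathsf g\models^{SIS}\varphi$, the single model $G$ shows that $\mathbf{GTS}_{k+1}$ is complete for $\varphi$.

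Suppose that $\mathcal R$ has a regular invariant. Theorem 1(2) gives a state $s$ of a model in $\mathbf{GTS}_k$ with $s\le\mathsf g$ and $[\![s]\!]=[\![\mathsf g]\!]$. Then $s\models^{SIS}\varphi$ by Lemma 3, so $s\models^\alpha\varphi$. This model proves $\varphi$ for every structure that satisfies it. Hence $\varphi\in\mathbf{compl}(\mathcal F)$.

Conversely, suppose that $\varphi\in\mathbf{compl}(\mathcal F)$. Since $K\in\mathcal C$, some model in $\mathcal M$ has a state $s$ with $K\in[\![s]\!]$ and $s\models^\alpha\varphi$. In the first case of Definition 11 we obtain $[\![s]\!]\subseteq[\![\mathsf g]\!]$. In the second we obtain $s\le\mathsf g$. By Theorem 1, $\mathcal R$ has a regular invariant. Lemma 4 completes the proof. ∎

Taking a system without an invariant shows that width $k+1$ is complete for a formula for which no $k$-bounded formalism is complete. So the completeness hierarchy is strict at every width, and neither fairness nor the thorough semantics makes up for one missing target.

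When arbitrary sets of initial states are allowed, the lower bound is exact.

**Corollary 2.** For $k\ge1$ and $k+9$ propositions, the completeness set of $\mathbf{GTS}_k$ over $\mathbf{KS}$ is $\Sigma^0_1$-complete, under both the inductive and the thorough semantics.

*Proof.* We claim that a satisfiable $\varphi$ is in the completeness set exactly when some $M\in\mathbf{GTS}_k$ has a set $S'$ of states such that $s\models^\alpha\varphi$ for all $s\in S'$, and $\varphi$ entails $\bigvee_{s\in S'}\chi_s$.

This condition is clearly sufficient. For necessity, apply completeness to the disjoint union of all finite models of $\varphi$, with their roots as initial states. The entailment then holds on finite processes, and hence on all processes by the finite model property.

The condition is decidable for each $M$, so the completeness set is recursively enumerable. Hardness is Theorem 3. ∎

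### 5.2 Abstractions of a single system

A verifier usually has one particular system in hand. The existence of an abstraction remains undecidable in this setting, even for a fixed property that is known to hold.

**Theorem 4.** For every $k\ge1$ there is a formula $\varphi_k\in\mathcal L_\mu^\nu$ over $k+9$ propositions such that the following problem is $\Sigma^0_1$-hard for every $k$-bounded formalism: given a pushdown structure that satisfies $\varphi_k$, decide whether some model of the formalism proves $\varphi_k$ for it.

*Proof.* Add to $G$ a state $\mathsf g^*$ with label $\{r\}$, and with may transitions to itself and to the states $\mathsf f'_{i,j}$. Then $\mathsf g^*\le\mathsf g$. The part of the model reachable from $\mathsf g^*$ does not depend on $\mathcal R$. Let $\varphi_k$ be the characteristic formula of $\mathsf g^*$ in this part. Every $K_\pi$ lies in $O\cap Y$, so $K$ satisfies $\varphi_k$ by Lemma 5(3).

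Suppose that $J$ is a regular invariant. Add to $M_J$ the corresponding state $\bar{\mathsf g}^*$, with may transitions to itself and to the states $\bar{\mathsf f}'_{i,j}$. By Lemmas 7 and 9, every $w_\pi$ is a concretisation of some $\bar{\mathsf f}'_{i,j}$. Hence $K\le\bar{\mathsf g}^*\le\mathsf g^*$, and this model proves $\varphi_k$ for $K$.

Conversely, since $\mathsf g^*\le\mathsf g$, a model that proves $\varphi_k$ for $K$ satisfies statement 3 or 4 of Theorem 1. Then $\mathcal R$ has a regular invariant. Lemma 4 completes the proof. ∎

## 6 Conclusions and future work

With unrestricted hypertransitions, every true property without least fixpoints has a finite abstraction that proves it. We have shown that under any fixed bound on the width, it is undecidable which of these properties keep this guarantee. In particular, the completeness set of KMTSs has no decidable characterisation over any of the three classes of structures in [13]. The difference in expressiveness between GTSs and KMTSs is undecidable as well, and removing hypertransitions can enlarge a model beyond every computable bound.

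Several questions remain. Over structures with finitely many initial states we have proved only $\Sigma^0_1$-hardness, and we have not determined the exact degree. Our reduction separates consecutive widths, so it does not exclude an algorithm that approximates the least sufficient width. Finally, it would be useful to know whether completeness of KMTSs is decidable for weaker logics such as CTL.
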